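# The Exact Rate of Exchange between Noise and Dimension in Polytope Embeddings for the Mode

Claude

*Autonomous unpublished manuscript*

## Abstract

A polytope embedding places $n$ outcomes at the vertices of a polytope in $\mathbb R^d$ and trains with the square loss. Every such embedding is known to be calibrated for the mode when the top outcome has probability at least $1-\alpha$ and $\alpha$ is small enough. We ask the inverse question: given $\alpha$, how small can $d$ be? For every $\alpha\in(0,1)$, we show that vanishing excess risk requires dimension $\ln n/\ln(1/\alpha)$ to first order, and that this dimension suffices. The optimal embedding has coordinates that are zero with probability $\alpha$ and exponential otherwise. At the same rate, it confines the mode of every low-noise distribution to a shortlist of constant size. Finally, we consider exact calibration on the whole low-noise set. For each fixed $\alpha<1/2$, we construct calibrated embeddings with exponentially more outcomes than binary encoding or any other digit encoding.

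## 1 Introduction

A convex surrogate that is consistent for classification over $n$ outcomes needs $n-1$ dimensions [14]. When $n$ is large, a common alternative is to assign each outcome a short code and regress onto the codes. Nueve, Waggoner, Kimpara, and Finocchiaro [11] formalize this method as a *polytope embedding*. They study it under the assumption that some outcome has probability at least $1-\alpha$. Their criterion is geometric: shrink the polytope by the factor $\alpha$ toward each vertex, and check that the $n$ copies are disjoint. The cube passes this test for $\alpha<1/2$, and the permutahedron passes it for $\alpha<1/d$.

These results start from a polytope and derive a noise level. A practitioner starts from a noise level and must choose the polytope. *We therefore ask how many outcomes the best polytope can carry per dimension.* Digit encodings suggest a staircase. Base $q$ works for $\alpha<1/q$, so each coordinate carries a whole number of symbols, and no base works beyond $\alpha=1/2$. We show that the optimal number of symbols per coordinate is the real number $1/\alpha$, on both sides of $1/2$.

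Earlier work gives logarithmic dimension without identifying this rate. Zhang and Scott [16] prove excess risk bounds for label embeddings of low coherence, which give dimension $O(\log n)$ under a margin condition. A polytope embedding is also a linear sketch of the label distribution, and outcomes of probability at least $\theta=1-\alpha$ are its heavy hitters. The standard tuning of the Count-Min sketch [3] uses about $(e/\theta)\ln n$ coordinates. Li, Nakos, and Woodruff [9] use $O(\theta^{-1}\log(\theta n))$ coordinates to obtain, for every nonnegative input, a list of size $O(1/\theta)$ containing the heavy hitters. In geometry, Danzer and Grünbaum [4] bound packings of shrunken copies by volume. Naszódi, Szilágyi, and Weiner [10] extend that argument to multiple packings, where their constructions leave an exponential gap.

We first show that the volume bound has the right exponent for every $\alpha$ once a large enough constant number of copies may overlap (Theorem 5). This also gives the sharp leading constant for the heavy hitter lists above. We then reduce the shortlist to one outcome and prove a matching lower bound, so that the optimal dimension is $\ln n/\ln(1/\alpha)$ to first order (Theorem 6). Finally, we show that digit encodings are exponentially suboptimal even when the copies must be disjoint (Theorem 10). For this last requirement we do not determine the exact rate.

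## 2 Background and Notation

Let $\mathcal Y=\{1,\dots,n\}$, let $\Delta_{\mathcal Y}$ be the set of distributions on $\mathcal Y$, and let $\delta_y$ be the point mass at $y$. Norms and distances are Euclidean unless marked otherwise. Entropies are in nats. Throughout, $\alpha\in(0,1)$ is fixed, and
$$d^*:=\frac{\ln n}{\ln(1/\alpha)},\qquad \beta:=\frac{1-\alpha}{\alpha}.$$
Appendix A collects the notation.

### 2.1 Polytope Embeddings, Low Noise, and Regret

The first two definitions follow [11].

**Definition 1 (Polytope Embedding).** Let $P\subset\mathbb R^d$ be a polytope with $n$ vertices $v_y$, $y\in\mathcal Y$. Its embedding is $\varphi(p)=\sum_y p_yv_y$, and its induced loss is $L_\varphi(u,y)=\|u-v_y\|^2$. A link is a Borel map $\psi:\mathbb R^d\to\mathcal Y$.

Under $p$, the expected loss of $u$ exceeds the minimum by $\|u-\varphi(p)\|^2$. Hence $(L_\varphi,\psi)$ is *calibrated at $p$* for the 0-1 loss exactly when $\psi$ maps a neighborhood of $\varphi(p)$ into the set of modes of $p$.

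**Definition 2 (Low Noise, Scaled Copies).** The low-noise set is $\Theta_\alpha=\{p:\max_yp_y\ge1-\alpha\}$. The scaled copy of $P$ at $y$ is
$$P^y_\alpha=(1-\alpha)v_y+\alpha P=\varphi(\{p:p_y\ge 1-\alpha\}).$$
The nearest-copy link sends $u$ to an outcome minimizing $\operatorname{dist}(u,P_\alpha^y)$.

**Theorem 1 ([11, § 4.2]).** *If $\alpha<1/2$ and the scaled copies are pairwise disjoint, then $L_\varphi$ with the nearest-copy link is calibrated at every $p\in\Theta_\alpha$.*

For $\alpha<1/2$, disjointness is also necessary under any link. A point in two copies is the optimal report for two distributions in $\Theta_\alpha$ with different unique modes.

To measure partial consistency, let $\operatorname{reg}(y,p)=\max_zp_z-p_y$ be the excess 0-1 loss of predicting $y$.

**Definition 3 (Low-Noise Dimension).** $D(n,\alpha,\eta)$ is the least $d$ for which there is a random pair $(\varphi,\psi)$, drawn from a finite set of polytope embeddings into $\mathbb R^d$ and links, such that
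$$\mathbb E\,\operatorname{reg}\big(\psi(\varphi(p)),p\big)\le\eta\qquad\text{for all }p\in\Theta_\alpha .$$

The pair is drawn once, before seeing any data. If all conditional label distributions lie in $\Theta_\alpha$, the surrogate risk minimizer then has expected excess 0-1 risk at most $\eta$.

## 3 Overlap of Scaled Copies and the Exponential Embedding

We begin by relaxing disjointness to bounded overlap (§ 3.1). We then construct a polytope whose overlap nearly matches the volume bound (§ 3.2). Proofs omitted here are in Appendix B.

### 3.1 Shortlists and the Volume Bound

**Definition 4 (Shortlist, Overlap).** For $\rho\ge0$, the shortlist at $u\in\mathbb R^d$ is $S_\rho(u)=\{y:\operatorname{dist}(u,P^y_\alpha)\le\rho\}$. The overlap of $\varphi$ is $\operatorname{ov}_\rho(\varphi)=\max_u|S_\rho(u)|$.

The set $S_0(u)$ consists of the outcomes that have probability at least $1-\alpha$ under some distribution embedded at $u$. If $p\in\Theta_\alpha$ and $\|u-\varphi(p)\|\le\rho$, then $S_\rho(u)$ contains every mode of $p$. The volume argument of [4, 10] limits how short these lists can be.

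**Proposition 2.** *Every polytope embedding into $\mathbb R^d$ has $\operatorname{ov}_0(\varphi)\ge n\alpha^d$.*

Thus overlap $n^{o(1)}$ forces $d\ge(1-o(1))d^*$. In constructions, we can put points in convex position at the cost of one coordinate.

**Lemma 3 (Lifting).** *Let $a_1,\dots,a_n\in\mathbb R^m$ be distinct, with convex hull $K$. The points $v_y=(a_y,\|a_y\|^2)$ define a polytope embedding into $\mathbb R^{m+1}$. Deleting the last coordinate maps $P_\alpha^y$ onto $(1-\alpha)a_y+\alpha K$.*

### 3.2 Exponential Embedding Construction

To approach the volume bound, the copies must cover the polytope almost evenly. Let $\nu$ be the law of a variable that is $0$ with probability $\alpha$ and standard exponential otherwise. If $A\sim\nu$ and $E$ is an independent standard exponential, then $A+\alpha E$ is again standard exponential. For this reason $\nu$ is the optimal input of the additive exponential noise channel [15], and we borrow it from that setting. A uniform point of a high-dimensional simplex has nearly exponential coordinates, so $\nu$ is a natural way to spread copies across a simplex.

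Our noise is adversarial, and the proof instead uses an identity that holds for every $w\ge0$:
$$\int_{[0,w]}e^{t/\alpha}\,d\nu(t)=\alpha+(1-\alpha)\int_0^we^{\beta t}\,dt=\alpha e^{\beta w}.\tag{1}$$
The use of random codes with bounded lists follows Elias [6].

Let $A\sim\nu^m$. Then $\|A\|_1$ has mean $(1-\alpha)m$ and variance $(1-\alpha^2)m$. By Chebyshev's inequality, it lies within $2\sqrt m$ of its mean with probability at least $3/4$. This range is covered by at most $5\sqrt m$ unit intervals whose left endpoints lie in it. So there is an $s$ with
$$|s-(1-\alpha)m|\le2\sqrt m,\qquad \Pr\big[s\le\|A\|_1\le s+1\big]\ge\frac1{7\sqrt m}.\tag{2}$$
We take $m$ large enough that $s>0$ and $W:=(s+3)/(1-\alpha)\le2m$.

**Construction 1 (Exponential Embedding).** Let $\mu$ be $\nu^m$ conditioned on $s\le\|A\|_1\le s+1$. Draw $a_1,\dots,a_n$ independently from $\mu$, and lift them to $\mathbb R^{m+1}$ by Lemma 3.

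Since $s>0$, the measure $\mu$ has no atoms, so the points are almost surely distinct.

**Lemma 4.** *If $A_1,\dots,A_r$ are independent with law $\mu$, then*
$$\Pr\Big[\sum_{i=1}^m\max_{j\le r}A_{j,i}\le W\Big]\le\big(7e^{3/\alpha}\sqrt m\,\alpha^m\big)^r\,\big(e^2(1+\beta r)\big)^m .$$

*Proof.* First let the $A_j$ have the unconditioned law $\nu^m$. Put $M_i=\max_jA_{j,i}$ and $\lambda=1+\beta r$. We have $e^{-\lambda M_i}=\int_0^\infty\lambda e^{-\lambda w}\mathbf 1\{M_i\le w\}\,dw$. Tonelli's theorem, independence, and (1) give
$$\mathbb E\exp\Big(\frac1\alpha\sum_jA_{j,i}-\lambda M_i\Big)=\int_0^\infty\lambda e^{-\lambda w}\big(\alpha e^{\beta w}\big)^r\,dw=\lambda\alpha^r .$$
The coordinates are independent, so $Z=\frac1\alpha\sum_j\|A_j\|_1-\lambda\sum_iM_i$ satisfies $\mathbb Ee^Z=(\lambda\alpha^r)^m$.

Suppose that $\sum_iM_i\le W$ and that $\|A_j\|_1\ge s$ for all $j$. Since $\beta W=(s+3)/\alpha$,
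$$Z\ge\frac{rs}\alpha-\lambda W=-\frac{3r}\alpha-W\ge-\frac{3r}\alpha-2m .$$
By Markov's inequality, this event has probability at most $e^{3r/\alpha+2m}(\lambda\alpha^r)^m$. By (2), conditioning all $r$ vectors multiplies the bound by at most $(7\sqrt m)^r$. ∎

**Theorem 5.** *Fix $\alpha\in(0,1)$.*

*(a) For all large $n$, there is a polytope embedding in dimension $d=\lfloor d^*\rfloor$ with $\operatorname{ov}_{1/d}(\varphi)\le3d$.*

*(b) Fix $\varepsilon>0$ and a positive integer $r$ with $(1+\varepsilon)\big(2+\ln(1+\beta r)\big)<\varepsilon r\ln(1/\alpha)$. For all large $n$, there is a polytope embedding in dimension $d=\lfloor(1+\varepsilon)d^*\rfloor$ with $\operatorname{ov}_{1/d}(\varphi)<r$.*

*Proof.* **Part 1 (Bounding the overlap).** Apply Construction 1 with $m=d-1$. Suppose some shortlist of radius $1/d$ contains a set $S$ of $r$ outcomes. Let $u\in\mathbb R^m$ be the corresponding report without its last coordinate. For each $y\in S$, Lemma 3 gives $z_y\in K$ such that $u$ differs from $(1-\alpha)a_y+\alpha z_y$ by at most $1/m$ in each coordinate.

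Points of $K$ are nonnegative and have coordinate sum at most $s+1$. Hence $(1-\alpha)a_{y,i}\le u_i+1/m$ for all $y\in S$ and all $i$, and $\sum_iu_i\le s+2$. Therefore
$$\sum_i\max_{y\in S}a_{y,i}\le\frac{s+3}{1-\alpha}=W .$$
This condition does not involve $u$. We apply Lemma 4 and a union bound over the at most $(en/r)^r$ sets $S$. An embedding with overlap less than $r$ exists whenever
$$\frac{7e^{1+3/\alpha}\sqrt m}{r}\cdot n\alpha^m\cdot\big(e^2(1+\beta r)\big)^{m/r}<1 .\tag{3}$$

**Part 2 (Choosing parameters).** For (a), take $r=3m$. Since $m\ge d^*-2$, we have $n\alpha^m\le\alpha^{-2}$. The left side of (3) is then $O(m^{-1/2}m^{1/3})$, which tends to zero.

For (b), we have $n\alpha^m\le\alpha^{\varepsilon d^*-2}$ and $m\le(1+\varepsilon)d^*$. The left side of (3) is at most
$$O(\sqrt{d^*})\exp\Big(-d^*\Big[\varepsilon\ln\frac1\alpha-\frac{(1+\varepsilon)(2+\ln(1+\beta r))}r\Big]\Big).$$
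The bracket is positive by hypothesis, so this also tends to zero. ∎

By Proposition 2, the dimension in (a) is optimal for its overlap up to an additive $O(\log\log n)$. The condition in (b) holds for all large $r$. When $\theta=1-\alpha\le1/2$, it holds with $r=O_\varepsilon(1/\theta)$, because $\beta\le2\theta$ and $\ln(1/\alpha)\ge\theta$. For fixed $\theta$, the heavy hitter lists of [9] therefore need only $(1+\varepsilon)\ln n/\ln\frac1{1-\theta}$ coordinates on probability vectors, and this leading constant cannot be improved.

## 4 Optimal Dimension under Low-Noise Assumptions

We now return to links that output one outcome, and state our main result.

**Theorem 6.** *Fix $\alpha\in(0,1)$ and $\eta>0$. For all large $n$,*
$$\Big(1-\frac{3\eta}{(1-\alpha)^2}\Big)d^*\ \le\ D(n,\alpha,\eta)\ \le\ d^*+\frac{8\ln(6d^*)}{\eta^2}+1 .$$
*In particular,*
$$\lim_{\eta\to0}\liminf_{n\to\infty}\frac{D(n,\alpha,\eta)}{\ln n}=\lim_{\eta\to0}\limsup_{n\to\infty}\frac{D(n,\alpha,\eta)}{\ln n}=\frac1{\ln(1/\alpha)} .$$

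The upper bound follows from Theorem 7(b) with $k=\lceil8\eta^{-2}\ln(6d)\rceil$ (§ 4.1). The lower bound follows from Theorem 8 by averaging over the random pair (§ 4.2).

### 4.1 Resolving a Shortlist via Random Signs

Only $O(\log n)$ candidates remain after Theorem 5(a), so $O(\log\log n)$ further coordinates can distinguish them. Resolving a list by a short random tag is a known device in coding theory [8]. Estimating frequencies by random signs is the idea behind Count-Sketch [2].

**Construction 2 (Tagged Embedding).** Fix $\varphi$ and $d$ from Theorem 5(a). Draw $g_1,\dots,g_n$ independently and uniformly from $\{\pm k^{-1/2}\}^k$. Let $\varphi^g$ be the embedding with vertices $(v_y,g_y)\in\mathbb R^{d+k}$. Define
$$\psi^g(u,u')\in\arg\max_{y\in S_{1/(2d)}(u)}\langle g_y,u'\rangle ,$$
where the shortlist is that of $\varphi$. Break ties by index, and output $1$ if the shortlist is empty.

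The points $(v_y,g_y)$ are in convex position because their projections $v_y$ are.

**Theorem 7.** *Fix $p\in\Theta_\alpha$.*

*(a) If $\alpha<1/2$, then with probability at least $1-3d\,2^{-k}$ the point $\varphi^g(p)$ lies in only one scaled copy of the tagged polytope. In that event the nearest-copy link is calibrated at $p$.*

*(b) For any $\alpha$, there is a function $\xi(p,g)\ge0$ with $\mathbb E_g\,\xi(p,g)\le\sqrt{8\ln(6d)/k}$ such that every report $\hat u\in\mathbb R^{d+k}$ satisfies*
$$\operatorname{reg}(\psi^g(\hat u),p)\le\xi(p,g)+2d\,\|\hat u-\varphi^g(p)\| .$$

*Proof.* Let $T=S_{1/d}(\varphi(p))$. This set does not depend on $g$, and $|T|\le3d$.

(a) Let $y$ be the mode, and suppose $\varphi^g(p)$ also lies in the copy at some $z\ne y$. Projecting onto the first $d$ coordinates shows that $z\in T$. Since $1-\alpha>\alpha$, the last $k$ coordinates of any point in the copy at $z$ have the signs of $g_z$. The same holds for $y$, so $g_z=g_y$. A union bound over $T$ gives the probability estimate. The copies are closed, so outside this event the nearest-copy link equals $y$ near $\varphi^g(p)$.

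(b) Put $Z_y=\langle g_y,\sum_zp_zg_z\rangle-p_y$ and $\xi=2\max_{y\in T}|Z_y|$. Given $g_y$, the variable $Z_y$ is a weighted sum of independent signs whose squared weights sum to $\sum_{z\ne y}p_z^2/k\le1/k$. Thus $\mathbb Ee^{tZ_y}\le e^{t^2/(2k)}$ for all real $t$. By Jensen's inequality,
$$\mathbb E\max_{y\in T}|Z_y|\le\inf_{t>0}\Big(\frac{\ln(6d)}t+\frac t{2k}\Big)=\sqrt{2\ln(6d)/k}.$$

Write $\hat u=(u,u')$ and $\rho=\|\hat u-\varphi^g(p)\|$. If $\rho>1/(2d)$, the claim holds because regret is at most $1$. Otherwise $S_{1/(2d)}(u)$ contains every mode of $p$ and is contained in $T$. Since $\|g_y\|=1$, each of its members satisfies $|\langle g_y,u'\rangle-p_y|\le\xi/2+\rho$. The selected outcome therefore has regret at most $\xi+2\rho$. ∎

Part (b) also gives an excess risk bound. Take any data distribution whose conditional label distributions lie in $\Theta_\alpha$, and let $k=\lceil8\eta^{-2}\ln(6d)\rceil$. Average over features and apply Cauchy–Schwarz. For some fixed $g$, every model $f$ then satisfies
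$$\text{excess 0-1 risk of }\psi^g\circ f\ \le\ \eta+2d\sqrt{\text{excess surrogate risk of }f}.$$
The vertices have norm $O(d^2)$, so the optimal rate does not rely on exponentially accurate regression.

### 4.2 A Lower Bound via Geometric Noise

Proposition 2 alone does not bound regret, since the crowded reports might rarely occur. We need one distribution over $\Theta_\alpha$ that is hard for every embedding. Geometric weights serve this purpose, as they do in sparse recovery [5]. Inequality (4) below also follows from the dimension formula of Feng and Hu for self-similar measures [7]; we give a direct proof.

**Theorem 8.** *Let $Y_0,Y_1,\dots$ be independent and uniform on $\mathcal Y$, and let $p=(1-\alpha)\sum_{j\ge0}\alpha^j\delta_{Y_j}$. Then $p\in\Theta_\alpha$. For every linear map $\varphi$ into $\mathbb R^d$ and every link $\psi$,*
$$\mathbb E\operatorname{reg}\big(\psi(\varphi(p)),p\big)\ge\frac{(1-\alpha)^2}2\Big(1-\frac d{d^*}-o(1)\Big),$$
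*where the $o(1)$ term depends only on $n$ and $\alpha$.*

*Proof.* **Part 1 (Information in the report).** We have $p_{Y_0}\ge1-\alpha$, so $p\in\Theta_\alpha$. Let $U=\varphi(p)$. Then
$$U=(1-\alpha)\varphi(\delta_{Y_0})+\alpha U',$$
where $U'$ has the law of $U$ and is independent of $Y_0$.

Let $G$ be an independent standard Gaussian in $\mathbb R^d$. For $t>0$, let $H(t)$ be the differential entropy of $U+tG$. It is finite because $U$ is bounded. It is nondecreasing because adding independent noise cannot decrease entropy. Given $Y_0$, the vector $U+\alpha tG$ is a translate of $\alpha(U'+tG)$, which has entropy $H(t)+d\ln\alpha$. Hence
$$I(Y_0;U+\alpha tG)=H(\alpha t)-H(t)+d\ln(1/\alpha)\le d\ln(1/\alpha).$$
Mutual information is lower semicontinuous under weak convergence of the joint law [13]. Letting $t\to0$ gives
$$I(Y_0;U)\le d\ln(1/\alpha).\tag{4}$$
Fano's inequality now yields $\Pr[\psi(U)=Y_0]\le d/d^*+\ln2/\ln n$.

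**Part 2 (Cost of an error).** Fix $J\ge2$ with $\alpha^J\le(1-\alpha)^2/2$. With probability at least $1-J^2/n$, the labels $Y_0,\dots,Y_{J-1}$ are distinct. In that event every outcome other than $Y_0$ has probability at most $(1-\alpha)\alpha+\alpha^J$, and so has regret at least $(1-\alpha)^2/2$. The claim follows with $o(1)=\ln2/\ln n+J^2/n$. ∎

Theorem 8 applies even to an embedding designed with full knowledge of the data distribution. It also applies to the multiple problem instances of [11], with $d$ their total dimension, because concatenating embeddings gives a linear map.

As an example, binary encoding is the best digit encoding at $\alpha=0.35$. There $d^*\approx0.66\log_2n$, so about a third of its coordinates can be saved when $n$ is large.

## 5 Calibration on the Whole Low-Noise Set

We now require one fixed embedding to be calibrated at every point of $\Theta_\alpha$. Let $N(d,\alpha)$ be the largest number of outcomes for which this is possible in $\mathbb R^d$. Above $\alpha=1/2$, near ties rule out any saving. The proof is in Appendix B.

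**Proposition 9.** *If $\alpha>1/2$ and $d\ge1$, then $N(d,\alpha)=d+1$.*

For $\alpha<1/2$, let $q=\lceil1/\alpha\rceil-1$ be the largest base with $\alpha<1/q$. Let $\sigma=1-q\alpha>0$ be the slack that base $q$ leaves unused. By Proposition 2, an embedding that works for *all* noise levels below $1/q$ has at most $q^d$ outcomes. In this sense the cube guarantee of [11] is optimal. At any single noise level, however, the slack can be converted into more outcomes.

**Construction 3 (Centered Digits).** Let $m=\lceil100/\sigma^2\rceil$ and $\ell=\lceil\sigma m\rceil$. Choose $\ell$ consecutive integers so that as many words $b\in\{0,\dots,q-1\}^m$ as possible have their digit sum among them. Let $B$ be this set of words. Map each $b\in B$ to
$$a_b=b-\Big(\frac1m\sum_ib_i\Big)(1,\dots,1).$$

Centering saves one dimension, which is worth a factor of $q$. We show that restricting the digit sum costs less than that.

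**Theorem 10.** *Fix $\alpha<1/2$. For all large $d$,*
$$q^d\Big(1+\frac{\sigma^2}{1000}\Big)^d\le N(d,\alpha)\le\alpha^{-d}=\frac{q^d}{(1-\sigma)^d}.$$

*Proof.* The upper bound follows from Proposition 2, since calibration forces the copies to be disjoint.

**Part 1 (Counting words).** The digit sum of a uniform word has variance $m(q^2-1)/12$. By Chebyshev's inequality, at least $\frac23q^m$ words have their sum in an interval of length $q\sqrt m$. The integers in this interval are covered by at most
$$\frac{q\sqrt m}\ell+1\le\frac q{10}+1\le\frac{3q}5$$
runs of $\ell$ consecutive integers, where we used $q\ge2$. Hence $|B|\ge\frac{10}9q^{m-1}$. The points $a_b$ have coordinate sum zero, so they lie in a subspace of dimension $m-1$.

**Part 2 (Showing calibration).** Put $\tau=(\ell-1)/m<\sigma$. The digit averages of words in $B$ differ by at most $\tau$. This has two consequences:

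- Each coordinate of $a_b$ ranges over an interval of length at most $q-1+\tau$.
- If $b\ne b'$, then $a_b$ and $a_{b'}$ differ by at least $1-\tau$ in some coordinate.

Both properties pass to the set of all concatenations of $j$ such points. Let $K$ be the convex hull of that set. Suppose $(1-\alpha)a+\alpha z=(1-\alpha)a'+\alpha z'$ for distinct concatenations $a,a'$ and points $z,z'\in K$. A separating coordinate gives
$$(1-\alpha)(1-\tau)\le\alpha(q-1+\tau).$$
This rearranges to $\sigma\le\tau$, a contradiction. By Lemma 3 and Theorem 1, we obtain a calibrated embedding of $|B|^j$ outcomes in dimension $j(m-1)+1$.

**Part 3 (Computing the rate).** Take $j=\lfloor(d-1)/(m-1)\rfloor$ and pad with zero coordinates. Since $m-1<100/\sigma^2$ and $\ln(10/9)>1/10$,
$$\liminf_{d\to\infty}N(d,\alpha)^{1/d}\ge q\,(10/9)^{1/(m-1)}>q\Big(1+\frac{\sigma^2}{1000}\Big).\qquad∎$$

The case $q=2$ has a geometric consequence. An equilateral set in a $d$-dimensional normed space has at most $2^d$ points [4, 12]. Before lifting, our points have all their $\ell_\infty$ distances in $[1-\tau,1+\tau]$. Thus any fixed tolerance in the distances allows exponentially more than $2^d$ points.

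## 6 Discussion and Conclusion

Under the low-noise assumption $\Theta_\alpha$, each coordinate of a polytope embedding can carry $\log_2(1/\alpha)$ bits about the mode. This rate is optimal both for vanishing excess risk and for worst-case shortlists of the outcomes with probability at least $1-\alpha$. It has no jump at $\alpha=1/2$, although the dimension needed for exact calibration jumps there from logarithmic to linear in $n$.

Our results are asymptotic, and we have not optimized the lower-order terms. The lower bounds cover every loss whose optimal report is a linear function of $p$. They do not cover surrogates for nonlinear properties, such as the quantiles used by Agarwal and Agarwal [1].

The main remaining question is the growth rate of $N(d,\alpha)$ for $\alpha<1/2$. Theorem 10 places the relative gain per coordinate between order $\sigma^2$ and order $\sigma$. We do not know whether exact calibration can attain the rate $1/\alpha$. Another direction is an explicit version of Construction 1 whose shortlist can be computed without scanning all outcomes.

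## A Notation Table

| Notation | Explanation |
|---|---|
| $d^*$ | $\ln n/\ln(1/\alpha)$ |
| $\beta$ | $(1-\alpha)/\alpha$ |
| $\Theta_\alpha$ | Distributions with top probability at least $1-\alpha$ |
| $P^y_\alpha$ | Scaled copy $(1-\alpha)v_y+\alpha P$ |
| $S_\rho(u)$, $\operatorname{ov}_\rho(\varphi)$ | Shortlist at $u$, and the largest shortlist size |
| $D(n,\alpha,\eta)$ | Least dimension with regret at most $\eta$ on $\Theta_\alpha$ |
| $N(d,\alpha)$ | Most outcomes with calibration on all of $\Theta_\alpha$ |
| $q$, $\sigma$ | Base $\lceil1/\alpha\rceil-1$, and slack $1-q\alpha$ |

## B Omitted Proofs

### B.1 Omitted Proofs from § 3

*Proof of Proposition 2.* Let $d'\le d$ be the dimension of $P$, and measure volume in its affine hull. Each of the $n$ copies lies in $P$ and has volume $\alpha^{d'}\operatorname{vol}(P)$. No point lies in more than $\operatorname{ov}_0(\varphi)$ copies. Hence $\operatorname{ov}_0(\varphi)\ge n\alpha^{d'}\ge n\alpha^d$. ∎

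*Proof of Lemma 3.* The linear functional $(a,t)\mapsto2\langle a_y,a\rangle-t$ takes the value $\|a_y\|^2-\|a_y-a_z\|^2$ at $v_z$. It is uniquely maximized at $z=y$, so each $v_y$ is a vertex. Deleting the last coordinate is a linear map that sends $v_y$ to $a_y$ and $P$ onto $K$, which gives the second claim. ∎

### B.2 Omitted Proofs from § 5

*Proof of Proposition 9.* A simplex with the link that selects a largest barycentric coordinate is calibrated everywhere, so $N(d,\alpha)\ge d+1$.

Suppose $n\ge d+2$. Then there is a nonzero $c\in\mathbb R^n$ with $\sum_yc_y=0$ and $\sum_yc_yv_y=0$. Choose outcomes $y,z$ with $c_y>c_z$, and choose $t$ with $\max(1-\alpha,1/3)<t<1/2$. Let $p_y=p_z=t$, and give every other outcome probability $(1-2t)/(n-2)\in(0,t)$.

For small $\varepsilon>0$, both $p+\varepsilon c$ and $p-\varepsilon c$ lie in $\Theta_\alpha$. Their unique modes are $y$ and $z$ respectively, but they have the same embedding. No link is calibrated at both. ∎
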